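# A Square-Root Law for Oversmoothing in Non-Expansive Message Passing on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing neural networks (MPNNs) with mean aggregation and non-expansive updates oversmooth on an expander within a constant number of layers, however wide they are. We ask what happens when the aggregator is arbitrary. We allow every layer that is symmetric in the neighbors and 1-Lipschitz for the Euclidean norm weighted by the lazy random walk. Node states have dimension $m$, and the dimension used inside a layer is unrestricted. For fixed degree $d\ge3$, we prove that: (i) on every non-bipartite Ramanujan graph, $O(\sqrt m\log^5(2m))$ layers bring the variance of the representations below any fixed fraction of the squared input diameter; (ii) on every regular graph with a fixed two-sided spectral gap, $O(m^{1-c})$ layers suffice; and (iii) on a random $d$-regular graph with $n$ nodes, with high probability, the largest depth attainable without collapse lies between $c\sqrt{m/\log n}$ and $C\sqrt m\log^5m$, for $C\log n\le m\le n^{1-\kappa}$ and any fixed $\kappa>0$. The lower bound uses sorting aggregation, with inputs and layers adapted to the graph. On these graphs and in this range, the Lipschitz constant at which oversmoothing becomes avoidable is $1+m^{-1/2}(\log n)^{\pm O(1)}$.

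## 1 Introduction

A message-passing neural network stores a vector at each node of a graph and repeatedly replaces it by a function of that vector and its neighbors. In deep networks these vectors tend to become indistinguishable, which is called *oversmoothing* [15]. The standard explanation compares the network with a random walk $P$. On a regular graph, a layer $X\mapsto\sigma(PXW)$ with non-expansive $\sigma$ and $W$ multiplies the variance $R_k$ of the representations by at most $\lambda_2(P)^2$ [19, 10]. Width plays no role in this estimate.

Ed-dib and Aboussalah [10] turn the comparison into a training-free diagnostic. Their *aggregation dispersion* $\mathcal D_k$ is the variance of the square roots of the rows of $P^k$. They ask whether it controls the representations of MPNNs, and prove $R_k\le C\mathcal D_k$ for the layers above, with a constant depending on the graph and the input.

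Their embedding suggests that the answer depends on the aggregator. The vectors $\sqrt{P^k(v,\cdot)}$ are themselves the representations of a non-expansive MPNN, namely root-mean-square aggregation applied to one-hot inputs. On a bounded-degree expander this wide network keeps its variance for order $\log n$ layers, whereas mean aggregation loses it after a constant number. Sorting-based networks have also been observed to resist oversmoothing [20]. How deep, then, can stable message passing go if the aggregator may be chosen freely?

We answer this question for random regular graphs, up to logarithmic factors. Let $k^*(G,m)$ be the largest depth at which some non-expansive MPNN with $m$-dimensional node states still has variance at least a quarter of its squared input diameter. For fixed $d\ge3$ and $\kappa>0$, with high probability,

$$
c\sqrt{\frac m{\log n}}\;\le\;k^*(G,m)\;\le\;C\sqrt m\,\log^5m
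\qquad\text{for } C\log n\le m\le n^{1-\kappa}.
$$

**Contributions.** *First* (§5.1), we bound the depth of every non-expansive MPNN on a regular expander. The bound is independent of the number of nodes and sublinear in the width, with exponent $1/2$ on Ramanujan graphs. *Second* (§5.2), on regular graphs with few short cycles, we construct inputs and sorting layers that lose almost no variance. *Third* (§5.3), we combine these results on random regular graphs. This gives the law above, locates the critical Lipschitz constant, and shows that no inequality $R_k\le C\mathcal D_k$ holds for all non-expansive aggregators.

## 2 Related Work

**Oversmoothing.** Spectral convergence bounds for graph convolutions are due to Oono and Suzuki [19] and Cai and Wang [4]. Wu et al. [23] treat attention through products of stochastic matrices. These results, like [10], concern layers that aggregate by weighted sums. To our knowledge, a square-root dependence of collapse depth on width has not been established before.

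**Nonlinear aggregation.** Principal neighborhood aggregation [8] includes the standard deviation among its aggregators. Sorting was studied as a stable multiset embedding in [2] and used for message passing by Davidson and Dym [9] and Sverdlov et al. [20]. The latter prove bi-Lipschitz bounds for graphs of bounded size and report strong performance on long-range tasks. Our results show that, in the range above, no non-expansive aggregator outlasts sorting by more than logarithmic factors.

**Couplings.** Chen et al. [5, 6] and Chuang and Jegelka [7] control MPNNs by transport distances between computation trees, and [6] expresses such a distance through Markovian couplings. Lemma 4.2 is a squared-distance version of this principle. Kumar and Ramesh [14] showed that such couplings can be far slower than mixing. We need to relate couplings to the *dimension* of the features and, conversely, to realize slow collapse in Euclidean space.

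**Tools.** The upper bound uses the rank–trace inequality as in Alon [1], a Tanner-type expansion argument [21], and the non-backtracking estimates for Ramanujan graphs [17, 16]. The construction uses Green functions and harmonic measure [22], the standard representation of $\ell_1$ distances as squared Euclidean distances, and the theorems of Johnson–Lindenstrauss [12] and Kirszbraun [13].

## 3 Setup

### 3.1 Graphs and Dispersion

Let $G=(V,E)$ be a connected simple $d$-regular graph with $n$ nodes, where $d\ge3$. With $A$ its adjacency matrix, put

$$
b=d-1,\qquad Q=A/d,\qquad P=\tfrac12(I+Q).
$$

Let $\lambda$ be an upper bound on the norm of $Q$ on mean-zero functions. Non-bipartite Ramanujan graphs are those for which one can take $\lambda=2\sqrt b/d$.

For representations $x_v^{(k)}$ at layer $k$, the *representation dispersion* and the *diameter* are

$$
R_k=\frac1{2n^2}\sum_{u,v}\|x_u^{(k)}-x_v^{(k)}\|^2,\qquad
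\Delta_k=\max_{u,v}\|x_u^{(k)}-x_v^{(k)}\|.
$$

Thus $R_k$ is the variance over nodes, and $R_k\le\Delta_k^2/2$.

### 3.2 Non-Expansive Layers

**Definition 3.1 (Gain).** A *layer of width $m$* is a map $\Phi(a_0;a_1,\dots,a_d)$ from $(\mathbb R^m)^{d+1}$ to $\mathbb R^m$ that is symmetric in $a_1,\dots,a_d$. Each node applies it to its own state $a_0$ and the states of its neighbors. It has *gain $L$* if

$$
\|\Phi(a)-\Phi(a')\|^2\le L^2\Big(\frac12\|a_0-a_0'\|^2+\frac1{2d}\sum_{i=1}^d\|a_i-a_i'\|^2\Big).\tag{1}
$$

An MPNN is a sequence of layers, which may differ from one another. It has gain $L$ if every layer does, and is *non-expansive* if it has gain 1.

The weights in (1) are the entries of $P$. The following layers are non-expansive.

- **Mean aggregation.** This covers $\sigma(PXW)$ with 1-Lipschitz $\sigma$ and $\|W\|_{\rm op}\le1$. The root and its neighbors may also use separate weight matrices of norm at most 1.
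- **Root-mean-square aggregation.** In each coordinate, take $(\frac12a_0^2+\frac1{2d}\sum_ia_i^2)^{1/2}$. One-hot inputs give $x_v^{(k)}=\sqrt{P^k(v,\cdot)}$, so $R_k=\mathcal D_k$.
- **Sorting.** Apply a 1-Lipschitz message map $\phi$ to every state. In each message coordinate, sort the $2d$ numbers consisting of $d$ copies of the root's value and the $d$ neighboring values. Divide by $\sqrt{2d}$ and apply a 1-Lipschitz update $\sigma$ with values in $\mathbb R^m$. Condition (1) holds because sorting does not increase Euclidean distances.

## 4 The Collapse Depth

**Definition 4.1 (Collapse depth and critical gain).** The *collapse depth* $k^*(G,m)$ is the supremum of the $k$ for which some non-expansive MPNN of width $m$ and some input satisfy $R_k\ge\Delta_0^2/4>0$. The *critical gain* $L^*(G,m)$ is the supremum of the $L$ for which every MPNN of width $m$ and gain $L$ has $\Delta_k\to0$ on every input.

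For a general aggregator, the random walk is replaced by a pair of walks. In a *matched walk* $(\xi_i,\zeta_i)$, each step begins with the choice of a bijection from the neighbors of $\xi_i$ to those of $\zeta_i$. The choice may be random and may depend on the past. With probability $1/2$ both walkers then stay. Otherwise the first moves to a uniform neighbor and the second moves to its image. Each walker on its own follows $P$.

**Lemma 4.2 (Matched walks).** For every non-expansive MPNN and every matched walk started at $(u,v)$,

$$
\|x_u^{(j+i)}-x_v^{(j+i)}\|^2\le\mathbb E\|x_{\xi_i}^{(j)}-x_{\zeta_i}^{(j)}\|^2 .
$$

In particular, $R_k$ and $\Delta_k$ are non-increasing.

**Geometric interpretation.** A network loses variance whenever a matched walk can correlate the features of two independent nodes. To survive, it must keep typical features nearly orthogonal. But many unit vectors in $\mathbb R^m$ must have root-mean-square inner product of order at least $m^{-1/2}$. We show that on a Ramanujan graph a matched walk can turn nearly all of this into a loss of variance, even when it is carried by very few pairs.

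## 5 Theoretical Analysis

We state the upper bound, then the construction, then their combination. Proofs are in Appendix B.

### 5.1 Collapse on Expanders

**Theorem 5.1 (Width bounds depth).** Suppose $\lambda<1$, and let $0<\varepsilon<1$. Every non-expansive MPNN of width $m$ satisfies

$$
R_k\le\varepsilon\Delta_0^2\qquad\text{for all }k\ge Cm^\beta\log^5(2m),
$$

and

$$
\Delta_k\le2^{1-k/T}\Delta_0\quad\text{for all }k,\qquad T=C\big(m^\beta\log^5(2m)+\log n\big),
$$

with either of the following exponents.

1. **General expanders:** some $\beta=\beta(d,\lambda)<1$, with $C=C(d,\lambda,\varepsilon)$.
2. **Near-Ramanujan graphs:** if $\lambda\le\frac{2\sqrt b}d\cosh\delta$ with $0\le\delta\le\frac18$, then $\beta=\frac12+3\delta$, with $C=C(d,\varepsilon)$.

No assumption on girth is needed. Since $n$ points always fit isometrically in $\mathbb R^n$, and the proof uses the network only through Lemma 4.2, one may replace $m$ by $\min(m,n)$.

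### 5.2 Survival by Sorting

The *cycle rank* of a graph is the least number of edges whose removal leaves a forest. Write $B_r(v)$ for the ball of radius $r$ about $v$.

**Definition 5.2 (Tree-like graphs).** For integers $r\ge1$ and $\chi\ge0$, the graph $G$ is *$(r,\chi)$-tree-like* if every set $B_r(u)\cup B_r(v)$ induces a subgraph of cycle rank at most $\chi$, and every ball of radius $\lfloor\sqrt r\rfloor$ induces a subgraph of cycle rank at most 1.

**Theorem 5.3 (Nearly lossless sorting).** There is $C=C(d,\chi)$ with the following property. Let $G$ be $(r,\chi)$-tree-like, and suppose

$$
\eta:=C\Big(rb^{-r}+\sqrt{\frac{\log n}m}\Big)\le\frac1{10}.
$$

Then there are an input $Y\in\mathbb R^{n\times m}$, with distinct rows and $R_0\ge0.4\,\Delta_0^2$, and a non-expansive sorting layer that maps $Y$ to $(1-\eta)Y$. Consequently:

1. a non-expansive sorting network has representations $(1-\eta)^kY$ at every depth $k$;
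2. a single layer of gain $(1-\eta)^{-1}$ has $Y$ as a fixed point.

The messages indicate level sets of local Green functions. The squared distance between two message vectors approximates a multiple of the total variation distance between the exit distributions of two walks. Exit distributions are harmonic in the starting node, and this is why sorting nearly preserves the distance.

### 5.3 The Square-Root Law

**Theorem 5.4 (Random regular graphs).** Fix $d\ge3$ and $0<\kappa<1$. There are $c,C>0$ such that a uniformly random $d$-regular graph on $n$ nodes has the following property with probability tending to 1. Simultaneously for all $C\log n\le m\le n^{1-\kappa}$,

$$
c\sqrt{\frac m{\log n}}\le k^*(G,m)\le C\sqrt m\log^5m
$$

and

$$
\frac c{\sqrt m\log^5m+\log n}\le L^*(G,m)-1\le C\sqrt{\frac{\log n}m}.
$$

For layers $\sigma(PXW)$ on the same graphs, the collapse depth is bounded and the critical gain is $1/\lambda_2(P)$, which stays bounded away from 1.

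**Remark 5.5 (Aggregation dispersion).** By [10, Theorem 5.3], $\mathcal D_k\le n\lambda_2(P)^{2k}$. Our sorting network has $R_k=(1-\eta)^{2k}R_0$, and on these graphs $1-\eta>\lambda_2(P)$ once $m/\log n$ is large. Hence $R_k/\mathcal D_k\to\infty$. The bound of [10, Theorem 5.7] therefore does not extend to all non-expansive aggregators, even with a graph-dependent constant.

## 6 Conclusion

On random regular graphs, and for widths between $C\log n$ and $n^{1-\kappa}$, the greatest depth available to non-expansive message passing is the square root of the width, up to logarithmic factors. Sorting attains this depth, and at polynomial widths it does so long after the random walk has mixed. It remains open to remove the logarithmic gap and to find the exponent for irregular sparse graphs.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

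[2] R. Balan, N. Haghani, M. Singh. Permutation invariant representations with applications to graph deep learning. Preprint, 2022.

[3] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1980.

[4] C. Cai, Y. Wang. A note on over-smoothing for graph neural networks. Preprint, 2020.

[5] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. *ICML*, 2022.

[6] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. The Weisfeiler-Lehman distance: reinterpretation and connection with GNNs. arXiv:2302.00713.

[7] C.-Y. Chuang, S. Jegelka. Tree mover's distance: bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.

[8] G. Corso, L. Cavalleri, D. Beaini, P. Liò, P. Veličković. Principal neighbourhood aggregation for graph nets. *NeurIPS*, 2020.

[9] Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.

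[10] A. Ed-dib, A. M. Aboussalah. Aggregation dispersion: an information-geometric diagnostic of oversmoothing in graph neural networks. arXiv:2611.29600.

[11] J. Huang, H.-T. Yau. Spectrum of random $d$-regular graphs up to the edge. *Comm. Pure Appl. Math.*, 2024.

[12] W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[13] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

[14] V. S. A. Kumar, H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms*, 2001.

[15] Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.

[16] E. Lubetzky, Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.*, 2016.

[17] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

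[18] B. Mohar. Isoperimetric inequalities, growth, and the spectrum of graphs. *Linear Algebra Appl.*, 1988.

[19] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.

[20] Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118.

[21] R. M. Tanner. Explicit concentrators from generalized $N$-gons. *SIAM J. Algebraic Discrete Methods*, 1984.

[22] W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.

[23] X. Wu, A. Ajorlou, Z. Wu, A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. *NeurIPS*, 2023.

## Appendix A. Notation and preliminaries

Logarithms without a base are natural. For functions on $V$ or $V^2$, the symbol $\mathbb E$ denotes the uniform average. Constants $c,C$ may change between lines and depend only on the parameters allowed in the theorem being proved. A walk is *non-backtracking* if it never immediately reverses an edge. We use the following published results.

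**(F1) Non-backtracking walks** [17, 16]. For $\rho\ge1$, the matrix counting non-backtracking walks of length $\rho$ is

$$
A_\rho=b^{\rho/2}\big(U_\rho-b^{-1}U_{\rho-2}\big)\big(A/(2\sqrt b)\big),
$$

where $U_\rho$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. Put $Q_\rho=A_\rho/(db^{\rho-1})$ and $Q_0=I$. These matrices are symmetric and stochastic. Since $|U_\rho(x)|\le(\rho+1)e^{\delta\rho}$ for $|x|\le\cosh\delta$, in case 2 of Theorem 5.1 the norm of $Q_\rho$ on mean-zero functions is at most

$$
\theta_\rho=(\rho+1)e^{\delta\rho}b^{-\rho/2}.
$$

**(F2) Cheeger's inequality** [18]. If every finite set $K$ in an infinite $d$-regular graph has at least $h|K|$ boundary edges, then its adjacency operator has norm at most $\sqrt{d^2-h^2}$.

**(F3) Green function of the tree** [22]. Simple random walk on the $d$-regular tree visits a given node at distance $i$ from its start $\frac b{b-1}b^{-i}$ times in expectation.

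**(F4) Extension** [13]. A 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space.

**(F5) Dimension reduction** [12]. Let $0<\eta<1/2$ and $m\ge C\eta^{-2}\log n$. For any $n$ Euclidean points $x_v$ there are $y_v\in\mathbb R^m$ with

$$
(1-\eta)\|y_u-y_v\|^2\le\|x_u-x_v\|^2\le\|y_u-y_v\|^2.
$$

**(F6) Random regular graphs.** For fixed $d\ge3$ there is $c>0$ such that, with probability tending to 1, one can take $\lambda=\frac{2\sqrt b}d(1+n^{-c})$ [11]. The configuration model is simple with probability bounded away from zero, and is then a uniform $d$-regular graph [3].

## Appendix B. Proofs of main results

### B.1 Lemma 4.2: matched walks

By symmetry, (1) can be applied after pairing the neighbors of $u$ and $v$ by any bijection. Its right side is then the expected squared distance after one step of a matched walk. Conditioning on the past and iterating proves the inequality, and hence the monotonicity of $\Delta_k$.

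With uniformly random bijections, the two walkers choose neighbors independently whenever they move. An independent uniform pair therefore remains independent and uniform. Averaging the one-step inequality gives $R_{k+1}\le R_k$. ∎

### B.2 A second-moment bound from matched walks

The next proposition is the main step of the upper bound. If no matched walk can make a nonnegative kernel large on average, then the kernel has a small second moment once a few rows and columns are removed.

**Proposition B.1.** Let $\ell\ge1$ be an integer, let $\eta\ge b^{-\ell}$, and let $S:V^2\to[0,1]$ be symmetric. Suppose that

$$
\mathbb E S(\xi_i,\zeta_i)\le\eta\qquad(0\le i\le12\ell)
$$

for every matched walk started at an independent uniform pair. Put $U=\{u:\mathbb E_vS(u,v)\le\eta/\varepsilon\}$. Then $|V\setminus U|\le\varepsilon n$, and in the two cases of Theorem 5.1,

$$
\mathbb E[S^2\mathbf 1_{U\times U}]\le
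\begin{cases}
C\eta^{1+\nu}&\text{in case 1, for some }\nu=\nu(d,\lambda)\in(0,1),\\
C\ell^7e^{4\delta\ell}\eta^2&\text{in case 2.}
\end{cases}
$$

*Proof.* The bound on $|V\setminus U|$ follows from the hypothesis at $i=0$ and Markov's inequality. For $0<\tau\le1$, put

$$
Z=\mathbf 1_{\{S>\tau\}}\mathbf 1_{U\times U},\qquad \alpha=\alpha(\tau)=\mathbb EZ,\qquad p=\frac\eta{\varepsilon\tau}.
$$

Every row and column of $Z$ has mean at most $p$. We bound $\alpha$ and use

$$
\mathbb E[S^2\mathbf 1_{U\times U}]=\int_0^12\tau\,\alpha(\tau)\,d\tau.\tag{2}
$$

**Case 2.**

*Following two prescribed paths.* For $0\le\rho\le\ell$, let $M_\rho(u,v)$ be the maximum of $S(u',v')$ over the endpoints $u',v'$ of non-backtracking walks of length $\rho$ from $u,v$. We claim that

$$
\mathbb EM_\rho\le\eta'b^\rho,\qquad \eta'=36\ell\eta.\tag{3}
$$

This is clear for $\rho=0$. For $\rho\ge1$, consider the lazy walk on the rooted $d$-regular tree. Its distance from the root has drift at least $(d-2)/(2d)\ge1/6$. The expected time to reach distance $\rho$ is thus at most $6\rho$, and this distance is reached by time $12\rho$ with probability at least $1/2$. So at some fixed time $i\le12\rho$, the distance equals $\rho$ with probability at least $1/(24\rho)$. By symmetry, the walk is then at a prescribed node $o$ of that sphere with probability at least

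$$
\frac1{24\rho\,db^{\rho-1}}\ge\frac1{36\rho b^\rho}.
$$

Given $(u,v)$, choose $(u',v')$ attaining $M_\rho(u,v)$. There are two covering maps from the tree to $G$ that send the root to $u$ and $v$, and send $o$ to $u'$ and $v'$, respectively. The two images of the tree walk form a matched walk. Since $S\ge0$, the hypothesis gives (3).

*Expansion of a level set.* Let $2\eta'\le\tau\le1$, and let $\rho$ be the largest integer with $\eta'b^\rho\le\tau/2$. Then $0\le\rho\le\ell$ and $b^{-\rho}<2b\eta'/\tau$. By (F1),

$$
\theta_\rho^2\le C\ell^3e^{2\delta\ell}\eta/\tau.
$$

The function $F=(Q_\rho\otimes Q_\rho)Z$ has mean $\alpha$. Its support lies in $\{M_\rho>\tau\}$, which has measure at most $1/2$ by (3). Cauchy–Schwarz gives $\mathbb EF^2\ge2\alpha^2$.

Write $Z(u,v)=\alpha+f(u)+f(v)+Z^\circ(u,v)$, where $f$ has mean zero and $Z^\circ$ has zero row and column means. The four terms are orthogonal, and remain so after $Q_\rho\otimes Q_\rho$ is applied. Also $\mathbb Ef^2\le p\alpha$ and $\mathbb E(Z^\circ)^2\le\alpha$. Hence

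$$
2\alpha^2\le\mathbb EF^2\le\alpha^2+2\theta_\rho^2p\alpha+\theta_\rho^4\alpha,
$$

so that

$$
\alpha\le2\theta_\rho^2p+\theta_\rho^4\le C\ell^6e^{4\delta\ell}\eta^2/\tau^2.
$$

In (2), the levels below $2\eta'$ contribute at most $4\eta'^2$. Over the remaining levels, $\int d\tau/\tau\le\ell\log b$. This proves case 2.

**Case 1.**

*An $L^1$ Poincaré inequality.* Let $u',u''$ be independent uniform neighbors of a uniform node $u$, and let $a,a'$ be independent uniform nodes. For an indicator function $f$,

$$
\mathbb E|f(u')-f(u'')|=2\big(\mathbb Ef^2-\mathbb E(Qf)^2\big)\ge(1-\lambda^2)\,\mathbb E|f(a)-f(a')|.
$$

Integration over level sets extends the inequality between the outer terms to all real $f$. The triangle and Jensen inequalities then give

$$
\mathbb E|f(u')-Qf(u)|\ge h\,\mathbb E|f-\mathbb Ef|,\qquad h=(1-\lambda^2)/2.\tag{4}
$$

*Gain in one step.* For $F:V^2\to[0,\infty)$, define

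$$
\mathcal CF(u,v)=\frac12F(u,v)+\frac1{2d}\max_\pi\sum_{u'\sim u}F(u',\pi u'),
$$

where $\pi$ ranges over bijections between the two neighborhoods. For any matrix $M$, let $M^\circ$ be its orthogonal projection onto the matrices with zero row and column means.

Let $M$ be the $d\times d$ block of $F$ indexed by the neighbors of $u$ and $v$. The matrix $1+\frac14(\operatorname{sgn}M^\circ)^\circ$ is nonnegative, with row and column means 1. After division by $d$ it is a mixture of permutation matrices, by Birkhoff's theorem. So some bijection has average value at least $\operatorname{avg}M+\frac14\operatorname{avg}|M^\circ|$.

Averaging operations in different variables commute. Applying (4) in each variable in turn therefore gives $\mathbb E\operatorname{avg}|M^\circ|\ge h^2\mathbb E|F^\circ|$.

Now suppose that the support of $F$ occupies at most a quarter of each row and column. Integrating $F^\circ\ge F-\mathbb E_uF-\mathbb E_vF$ over that support gives $\mathbb E|F^\circ|\ge\frac12\mathbb EF$. For such $F$,

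$$
\mathbb E\,\mathcal CF\ge(1+h^2/16)\,\mathbb EF.\tag{5}
$$

*Iteration.* Define $\nu\in(0,1)$ by $(d+1)^{2\nu}=1+h^2/16$. If $p\le1/4$, let $i$ be the largest integer with $(d+1)^{2i}p\le1/4$. Then $i\le\ell$, because $p\ge b^{-\ell}$. Each application of $\mathcal C$ multiplies the largest row or column density of the support by at most $(d+1)^2$. So (5) applies $i$ times, starting from $Z$.

Using maximizing bijections at each step gives a matched walk with $\mathbb EZ(\xi_i,\zeta_i)=\mathbb E\,\mathcal C^iZ$. As $Z\le S/\tau$,

$$
(d+1)^{2\nu i}\alpha\le\eta/\tau.
$$

Maximality of $i$ yields $\alpha\le C(\eta/\tau)^{1+\nu}$. For $p>1/4$, the same bound follows from $\alpha\le\eta/\tau$. Substitution in (2) proves case 1. ∎

### B.3 Theorem 5.1: width bounds depth

Scale so that $\Delta_0=1$. By padding with zero coordinates, we may assume that $m$ exceeds a constant depending on the allowed parameters. In case 2 we have $\lambda\le0.96$. Put $\ell=\lceil\log_bm\rceil$, and choose an integer $t\le C\ell$ with $((1+\lambda^2)/2)^t\le1/m$.

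Suppose $R_j\ge\varepsilon$. We bound the loss $\Lambda=R_j-R_{j+t+12\ell}$ from below.

*A nonnegative kernel of low rank.* Let $x$ be the centered representations at layer $j$, and $y$ the representations at layer $j+t$. Run the matched walk with uniformly random bijections from $(u,v)$, and set

$$
S(u,v)=\mathbb E\|x_{\xi_t}-x_{\zeta_t}\|^2-\|y_u-y_v\|^2.
$$

This kernel is symmetric, and Lemma 4.2 shows that its values lie in $[0,1]$. The walkers make $i$ moves with probability $\omega_i=2^{-t}\binom ti$, and are independent given this number. Hence

$$
S(u,v)=q_u+q_v-2\langle z_u,z_v\rangle-\|y_u-y_v\|^2,\tag{6}
$$

where

$$
q_u=\sum_aP^t(u,a)\|x_a\|^2,\qquad z_u=\big(\sqrt{\omega_i}\,(Q^ix)_u\big)_{i=0}^t.
$$

We have $\mathbb Eq=R_j$ and $\mathbb E\|z\|^2\le\sum_i\omega_i\lambda^{2i}\le1/m$. It follows that

$$
\operatorname{rank}S\le(t+2)m+2,\qquad \mathbb E_uS(u,u)\ge2\varepsilon-2/m.\tag{7}
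$$

*Matched walks see little of $S$.* Take any matched walk from an independent uniform pair, and any $i\le12\ell$. Both $\xi_i$ and $\zeta_i$ are uniform. By (6), Cauchy–Schwarz and Lemma 4.2,

$$
\mathbb ES(\xi_i,\zeta_i)\le2R_j+2/m-2R_{j+t+i}\le\eta:=2(\Lambda+1/m).
$$

Since $\eta\ge b^{-\ell}$, Proposition B.1 applies.

*Rank forces a loss.* A real symmetric matrix $M$ satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$. Apply this to the principal submatrix of $S$ on $U$. By (7), its trace is at least $(2\varepsilon-2/m-\varepsilon)n\ge\varepsilon n/2$. Thus

$$
\varepsilon^2/4\le C\ell m\,\mathbb E[S^2\mathbf 1_{U\times U}].
$$

In case 1 take $\beta=1/(1+\nu)$. In case 2 use $e^{2\delta\ell}\le2m^{3\delta}$. Either way, Proposition B.1 gives $\eta\ge cm^{-\beta}\ell^{-4}$. Here $\beta<1$, with $\beta\le7/8$ in case 2, so for large $m$ the term $1/m$ can be absorbed:

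$$
\Lambda\ge cm^{-\beta}\ell^{-4}.
$$

Every block of $t+12\ell\le C\ell$ layers that starts with dispersion at least $\varepsilon$ loses this much. Since $R_0\le1/2$, the first assertion follows.

*The diameter.* Apply the first assertion with $\varepsilon=1/32$, and let $x$ be the centered representations at the resulting depth. Choose $t'\le C\log n$ so that every entry of $P^{t'}$ is at most $2/n$. By Lemma 4.2, every squared distance $t'$ layers later is at most

$$
2\,\mathbb E\|x_{\xi_{t'}}\|^2+2\,\mathbb E\|x_{\zeta_{t'}}\|^2\le8/32.
$$

So the diameter halves within $T$ layers. Repeating the argument proves the second assertion. ∎

### B.4 Green functions with few cycles

For a graph $H$ of maximum degree at most $d$, let $\Gamma_H(a,w)$ be the sum of $b^{-\text{length}}$ over all non-backtracking walks from $a$ to $w$, including the empty walk if $a=w$. Sets of nodes are identified with their induced subgraphs.

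A *hanging tree* is an infinite full $b$-ary tree joined to the rest of a graph by a single edge at its root. The *completion* of a finite graph is obtained by attaching hanging trees until every degree is $d$. A non-backtracking walk that enters a hanging tree never leaves it, so completion does not change $\Gamma$ between original nodes.

**Lemma B.2.** Let $H$ be $d$-regular, with no finite component and with cycle rank at most $\chi$.

1. $\Gamma_H$ is $(b-1)/b$ times the Green function of simple random walk on $H$. In particular, $\Gamma_H(\cdot,w)$ is harmonic off $w$ and is maximized at $w$.
2. $\Gamma_H(a,w)\le C_1b^{-\operatorname{dist}(a,w)}$, where $C_1=C_1(d,\chi)$.
3. For each ball $B=B_i(o)$ there is a set $O$ of at most $2\chi$ nodes at distance $i+1$ from $o$ such that, for all $a,w\in B$,
$$
0\le\Gamma_H(a,w)-\Gamma_B(a,w)\le\sum_{y\in O}\Gamma_H(a,y)\Gamma_H(y,w).
$$

*Proof.* (1) Fix a lift of $a$ to the universal cover. Non-backtracking walks from $a$ to $w$ correspond to lifts of $w$. Sum (F3) over these lifts.

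(2) A nonempty finite set $K$ spans at most $|K|+\chi$ edges, so it has at least $|K|-2\chi$ boundary edges. It also has at least one. Hence it has at least $|K|/(2\chi+1)$. By (F2) and part 1, all entries of $\Gamma_H$ are at most some $M=M(d,\chi)$.

Delete at most $\chi$ edges to obtain a forest, and restore them one at a time, measuring distances in $H$ throughout. For the forest, the claimed bound holds with constant 1. Suppose it holds with constant $C$ before an edge $e$ is restored. Split each walk using $e$ just before its first traversal of $e$ and just after its last. Such walks have total weight at most

$$
\sum_{y,y'\in e}Cb^{-\operatorname{dist}(a,y)}\cdot M\cdot Cb^{-\operatorname{dist}(y',w)}\le4bMC^2\,b^{-\operatorname{dist}(a,w)}.
$$

At most $\chi$ such steps prove the claim.

(3) A component of $H\setminus B$ with cycle rank $c$ and with $e\ge1$ edges to $B$ contributes $e-1+c$ to the cycle rank of $H$. If this number is zero, a non-backtracking walk entering the component cannot return. Otherwise $e\le2(e-1+c)$. So a walk that leaves $B$ and returns must leave by one of at most $2\chi$ edges. Let $O$ consist of their outer endpoints, and split each such walk at its first exit. ∎

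### B.5 Theorem 5.3: nearly lossless sorting

By enlarging the constant in the theorem, we may assume that $r$ is large in terms of $d$ and $\chi$. The cycle rank of $G$ exceeds $n/2\ge2$, so no ball of radius $\lfloor\sqrt r\rfloor$ is all of $G$. Hence $n>\sqrt r$, and $n$ is large too.

**Step 1: the messages.** Put

$$
s=C_1b^{-r},\qquad \psi(y)=\min\{(y-s)_+,(b-1)s\}.
$$

For $a,w\in V$, define

$$
f_w(a)=\psi\big(\Gamma_{B_{r-1}(a)}(a,w)\big),
$$

with value 0 when $w\notin B_{r-1}(a)$. For each $w$, list the positive values of $f_w$ as $\tau_1<\tau_2<\cdots$, and put $\tau_0=0$. Let the message $x_a$ have the coordinates $\sqrt{\tau_i-\tau_{i-1}}\,\mathbf 1_{\{f_w(a)\ge\tau_i\}}$, over all $w$ and $i$. Let $x_a^+$ be the normalized sorted aggregate of these messages at $a$.

Each coordinate takes only the value zero and one positive value. Two sorted lists therefore differ in as many positions as the difference between their numbers of positive entries. This gives

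$$
\begin{aligned}
D(u,v)&:=\|x_u-x_v\|^2=\sum_w\int_0^\infty\big|\mathbf 1_{\{f_w>\tau\}}(u)-\mathbf 1_{\{f_w>\tau\}}(v)\big|\,d\tau,\\
D^+(u,v)&:=\|x^+_u-x^+_v\|^2=\sum_w\int_0^\infty\big|P\mathbf 1_{\{f_w>\tau\}}(u)-P\mathbf 1_{\{f_w>\tau\}}(v)\big|\,d\tau.
\end{aligned}\tag{8}
$$

We will prove that, for all $u\ne v$,

$$
D^+(u,v)\ge D(u,v)-Crs,\qquad D(u,v)\ge c,\qquad\text{and that}\quad\mathbb ED\ge0.9\max D.\tag{9}
$$

**Step 2: a common local graph.** Fix $u\ne v$, and let $H$ be the completion of $B_r(u)\cup B_r(v)$. This union is a proper subset of $V$, since $G$ has cycle rank greater than $\chi$. Thus $H$ has no finite component, and Lemma B.2 applies.

Let $a$ be $u$, $v$, or a neighbor of either. The ball $B=B_{r-1}(a)$ is the same in $G$ and in $H$. For $w\in H\setminus B$, Lemma B.2(2) gives $\psi(\Gamma_H(a,w))=0$. Parts 2 and 3 also give

$$
\sum_{w\in B}\big(\Gamma_H(a,w)-\Gamma_B(a,w)\big)\le s\sum_{y\in O}\sum_{w\in B}C_1b^{-\operatorname{dist}(y,w)}\le Crs,
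$$

because these distances are at most $2r$ and a sphere of radius $i$ has at most $2b^i$ nodes. The map $\psi$ is 1-Lipschitz. So replacing each $f_w$ in (8) by $\psi(\Gamma_H(\cdot,w))$, and summing over $w\in H$, changes $D(u,v)$ and $D^+(u,v)$ by at most $Crs$. We work with these replacements.

**Step 3: a small core.** Take a breadth-first forest of $H$ with roots $u$ and $v$. At most $\chi+1$ edges lie outside the forest, and their endpoints have depth at most $r$. Let $W$ consist of $u$, $v$, their neighbors, these endpoints, and all their ancestors. Then $W$ has at most $C_2=2d+2\chi+2$ nodes at each depth, and $|W|\le Cr$.

The complement of $W$ is a disjoint union of hanging trees $T_z$, indexed by their roots $z$. There are at most $Cr$ roots, and at most $dC_2$ at each depth. Put $g_z=\Gamma_H(\cdot,z)$ and

$$
J=\sum_z|g_z(u)-g_z(v)|.
$$

Each of the $b^j$ nodes $w$ lying $j$ levels below $z$ satisfies $\Gamma_H(\cdot,w)=b^{-j}g_z$ on $W$. For $0\le\tau<(b-1)s$, its level set in (8) is therefore $\{g_z>b^j(s+\tau)\}$ on $W$. For larger $\tau$ the level set is empty.

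Substitute $\tau'=b^j(s+\tau)$. The Jacobian cancels the number $b^j$ of nodes, and the ranges $[b^js,b^{j+1}s)$ partition $[s,\infty)$. The whole tree $T_z$ thus contributes

$$
\int_s^\infty\big|P\mathbf 1_{\{g_z>\tau\}}(u)-P\mathbf 1_{\{g_z>\tau\}}(v)\big|\,d\tau\;\ge\;|Pg_z(u)-Pg_z(v)|-s
$$

to $D^+$. Since $g_z$ is harmonic at $u$ and $v$, the right side equals $|g_z(u)-g_z(v)|-s$. The contribution of $T_z$ to $D$ is the same integral without $P$, which is within $s$ of $|g_z(u)-g_z(v)|$. Each $w\in W$ contributes between 0 and $(b-1)s$ to either sum. Including the error from Step 2,

$$
|D(u,v)-J|\le Crs,\qquad D^+(u,v)\ge J-Crs.\tag{10}
$$

This proves the first part of (9).

**Step 4: distant pairs.** The non-backtracking random walk from $u$ follows any given path of length $i\ge1$ with probability $(b/d)b^{-i}$. Its expected time in $W$ is finite by Lemma B.2, so it almost surely visits exactly one root $z$, once. Hence $\sum_zg_z(u)=d/b$, and likewise for $v$. Therefore

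$$
J=\frac{2d}b-2\sum_z\min\{g_z(u),g_z(v)\}.
$$

Let $\rho$ be the distance from $u$ to $v$ in $G$, which is at most their distance in $H$. For a root of depth $i$, the minimum is at most $C_1b^{-\max(i,\rho/2)}$. So the last sum is at most $C(1+\rho)b^{-\rho/2}$.

Thus $J\le2d/b$ always, and $J\ge0.99\cdot2d/b$ when $\rho$ exceeds some $\rho_0=\rho_0(d,\chi)$. The fraction of pairs at distance at most $\rho_0$ is at most $C/n$. With (10), this proves the third part of (9), and the second part for distant pairs.

**Step 5: nearby pairs.** Suppose $1\le\rho\le\rho_0$. Let $H'$ be the completion of the ball of radius $\lfloor\sqrt r\rfloor$ about $v$, and write $\Gamma'=\Gamma_{H'}$. The graph $H'$ has at most one cycle.

A node off the cycle carries at least two hanging trees, and a node on it carries at least one. After exchanging $u$ and $v$ if necessary, $v$ therefore carries a hanging tree $T'$ that avoids $u$. Every node $w$ lying $j$ levels below the root of $T'$ satisfies

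$$
\Gamma'(v,w)-\Gamma'(u,w)=b^{-j-1}\varphi(u),\qquad \varphi(a):=\Gamma'(v,v)-\Gamma'(a,v).\tag{11}
$$

The function $\varphi$ is nonnegative and harmonic off $v$. Between two nodes of $H'$ there are at most two non-backtracking walks of each length. So every $a$ at distance at least 3 from $v$ has

$$
\varphi(a)\ge1-2\sum_{i\ge3}b^{-i}\ge\tfrac12.
$$

Such a node can be reached from $u$ in two steps avoiding $v$. If $u$ carries a hanging tree that avoids $v$, descend two steps into it. Otherwise $u$ is on the cycle and $v$ hangs below it, and we take one step along the cycle and one step off it. Applying harmonicity twice gives $\varphi(u)\ge1/(2d^2)$.

Fix $j=j(d,\chi)$ with $b^j>C_2(j+2)$. For large $r$, the $b^j$ nodes in (11) belong to the original ball, and hence to $H$. They have depth at most $j+1$ in the forest of Step 3, so one of them, $w$, lies outside $W$. Then $w$ belongs to some $T_z$, and

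$$
J\ge|\Gamma_H(v,w)-\Gamma_H(u,w)|\ge\frac{b^{-j-1}}{2d^2}-Cb^{-\sqrt r}\ge c.
$$

The second inequality uses Lemma B.2(2,3) to compare $\Gamma_H$ with $\Gamma'$. Together with (10), this completes the proof of (9).

**Step 6: the layer.** By (9), $D^+\ge(1-\eta)D$ when the constant defining $\eta$ is large enough. Apply (F5) to the messages $x_a$, and let $Y$ have the resulting rows $y_a\in\mathbb R^m$. These rows are distinct, and

$$
R_0\ge\tfrac12\mathbb ED\ge\tfrac12\cdot0.9\,(1-\eta)\Delta_0^2\ge0.4\,\Delta_0^2.
$$

The assignment $y_a\mapsto x_a$ is 1-Lipschitz. So is $x_a^+\mapsto(1-\eta)y_a$, because

$$
\|x_u^+-x_v^+\|^2\ge(1-\eta)^2\|y_u-y_v\|^2.
$$

By (F4) they extend to a message map $\phi$ and an update $\sigma$. The resulting sorting layer $\Phi$ maps $Y$ to $(1-\eta)Y$.

For assertion 1, use the layer $a\mapsto(1-\eta)^k\Phi((1-\eta)^{-k}a)$ on the depth-$k$ representations. It is again a non-expansive sorting layer, since sorting commutes with positive scaling. For assertion 2, use $\Phi/(1-\eta)$. ∎

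### B.6 Theorem 5.4: random regular graphs

*Collapse.* By (F6), with high probability $G$ is connected and case 2 of Theorem 5.1 applies with $\delta=1/\log n$. For $m\le n$ we have $m^{3\delta}\le e^3$. Taking $\varepsilon=1/8$ gives the upper bound on $k^*$.

If a network has gain $L$, then $L^{-k}x^{(k)}$ are the representations of a non-expansive network. Hence $\Delta_k\le2(L2^{-1/T})^k\Delta_0$. So $L^*\ge2^{1/T}$, which gives the lower bound on $L^*-1$.

*Few cycles.* Put $r=\lfloor(\frac12-\frac\kappa4)\log_bn\rfloor$ and $\chi=\lceil4/\kappa\rceil$. In the configuration model, reveal in breadth-first order all edges incident to $B_r(u)\cup B_r(v)$. This takes at most $N=Cb^r$ pairings. Given the past, each pairing hits an already discovered node with probability at most $CN/n$. The other pairings form a forest. So the cycle rank exceeds $\chi$ with probability at most

$$
(CN^2/n)^{\chi+1}=o(n^{-2}).
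$$

For a ball of radius $\lfloor\sqrt r\rfloor$, the same argument bounds the probability of cycle rank at least 2 by $n^{-2+o(1)}$. Union bounds and conditioning on simplicity show that $G$ is $(r,\chi)$-tree-like with high probability.

*Survival.* For $m\le n^{1-\kappa}$ we have $rb^{-r}\le Cm^{-1/2}$. The parameter of Theorem 5.3 therefore satisfies $\eta\le C\sqrt{\log n/m}$, and is at most $1/10$ once $m/\log n$ is large. The network of that theorem has

$$
R_k\ge0.4(1-2k\eta)\Delta_0^2\ge\Delta_0^2/4\qquad\text{for }k\le1/(6\eta).
$$

This gives the lower bound on $k^*$. The layer that fixes $Y$ gives $L^*\le(1-\eta)^{-1}\le1+2\eta$. ∎

## Appendix C. Limitations

The results concern regular graphs of fixed degree and the Lipschitz condition (1). Unnormalized sum and maximum aggregation are not non-expansive in this sense, and neither is layer normalization in general. Connections that re-inject the input at every layer are outside the model.

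Width counts only the node states. This strengthens Theorem 5.1, but the construction in Theorem 5.3 uses up to $n^2$ message coordinates inside a layer. Its input and maps depend on the graph. It shows what non-expansive networks can represent, and gives no guarantee about training or test accuracy. We prove no lower bound for widths below a constant multiple of $\log n$.
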